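# The price of big-M bounds in the difference-of-convex formulation of piecewise linear approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many affine pieces must be added to the mixed-integer linear programming (MILP) formulation of continuous piecewise linear (CPWL) fitting so that its big-M parameters exclude no fit. We show that every fit by a difference of two convex functions with $P$ and $Q$ pieces can be reproduced with at most $PQ+1$ pieces in total, all bounded explicitly in terms of the data. In dimension $d\ge3$, no big-M formula that depends continuously on the data can do better than $\frac{d}{d+1}PQ+1$. The optimal price is therefore exactly $PQ+1$ when $d\ge\max(3,PQ)$. In the plane it is linear. Small big-M values cost much more. For fixed $d\ge2$ and $P=Q=n$, the values that Ploussard, Li and Pavičević derive from well-behaved interpolations require between $\Omega(n^d)$ and $O(n^{2d+1})$ pieces in the worst case.

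## 1 Introduction

A continuous piecewise linear (CPWL) function can always be written as the difference of two maxima of affine functions ([KS87]). Once the numbers $P$ and $Q$ of affine functions in this difference-of-convex (DC) representation are fixed, fitting a data set becomes a mixed-integer linear programming (MILP) problem. The formulation contains big-M parameters, which must be computed before the solution is known.

For one-dimensional data, these parameters are commonly obtained from the slopes between data points ([RK20, NDX26]), and [Plo24] tightens the formulation further. For general dimensions, the DC formulation is due to [KL21]. Ploussard, Li and Pavičević [PLP25] tighten it by considering *well-behaved* fits, in which every affine piece has been tilted until it passes through $d+1$ fitted points. They obtain big-M values from the affine functions spanned by the data, and report substantial gains in solution time.

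Their tilting argument preserves the number of pieces of the fitted function, whereas the MILP fixes the numbers of pieces of its two convex parts. The $PQ$ possible pieces of the fit are differences of only $P+Q$ functions, so they cannot be tilted independently. This raises the following question: *how many pieces does a formulation with big-M parameters need in order to reproduce every unrestricted fit with $P$ and $Q$ pieces?* We call this number the price of the big-M rule.

To the best of our knowledge, this price has not been studied. Any $N$ points have an explicit DC interpolation with $N$ pieces in each part ([SGKS20]), but we seek bounds independent of $N$. The works [TW22, BGH24] study small DC representations of a given function, whereas here the function may change between data points. Choosing a correct big-M is known to be hard in bilevel optimization ([KLPS20]).

Some of our tools have precedents in other fields. Diverging parameters with a convergent output are familiar from tensor border rank and from neural networks ([dSL08, LMQ19]). Compressing coefficients one scale at a time while preserving signs is the idea of Frank and Tardos [FT87]. Trade-offs between weights and size are classical for threshold circuits ([GHR92, Bei94]).

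This paper makes three contributions. First, we give an explicit rule whose price is at most $PQ+1$ in every dimension and at most $9(P+Q)$ in the plane. Second, we prove that for $d\ge3$ every locally bounded rule has price at least $\frac d{d+1}PQ+1$. In particular, the big-M values of [PLP25] can turn a feasible problem into an infeasible one, and no continuous formula can repair this without adding pieces. Third, we prove that every rule of degree $t<d$ in the condition number of the data has price $\Omega(n^{(d+1)/t-1})$ when $P=Q=n$. The rule of [PLP25] has degree one, and we show that its price is $n^{\Theta(d)}$.

Section 2 gives the background, and Section 3 states the formulation and defines the price. Sections 4, 5 and 6 prove the three results. Section 7 concludes.

## 2 Background

A *data set* $S=(X,z)$ consists of a set $X\subset\mathbb R^d$ of $N\ge d+1$ points and of values $z:X\to\mathbb R$. As in [PLP25], we assume that $X$ is in general position, *i.e.*, any $d+1$ of its points are affinely independent. A function $f$ is an *$\varepsilon$-approximation* of $S$ if $|f-z|\le\varepsilon$ on $X$. Two functions are *equivalent* if they agree on $X$.

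**Definition 1.** A *representation of type $(P,Q)$* is an expression
$$f=f^+-f^-=\max_{j\le P}u_j-\max_{k\le Q}v_k$$
with $P,Q\ge1$ and $u_j,v_k$ affine. The $u_j$ are its *positive pieces*, the $v_k$ are its *negative pieces*, and $P+Q$ is its *size*. Pieces may be repeated.

**Definition 2.** For an affine function $\ell$, let $\|\ell\|=\max_{x\in X}|\ell(x)|$. The *condition number* $\kappa\ge1$ of $X$ is the least number such that $\|\ell\|\le\kappa\max_{x\in Y}|\ell(x)|$ for every affine $\ell$ and every $Y\subseteq X$ with $d+1$ points.

Note that $\kappa$ is the largest sum of the absolute barycentric coordinates of a data point with respect to $d+1$ data points. It is therefore a continuous function of $X$. The definition immediately gives the following fact.

**Fact 1.** An affine function $\ell$ satisfies $|\ell(x)|<\|\ell\|/\kappa$ at no more than $d$ points of $X$.

The next lemma is the tilting step of [PLP25], applied to a single affine function.

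**Lemma 1.** *Let each $x\in X$ carry at most one constraint of the form $\ell(x)\le b_x$, $\ell(x)=b_x$ or $\ell(x)\ge b_x$, with $|b_x|\le b$. If the constraints have an affine solution, they have one with $\|\ell\|\le\kappa b$. If every point carries a constraint, this solution can be chosen with equality at $d+1$ points.*

*Proof of Lemma 1.* Take a solution. At each unconstrained point, add one of the constraints $\ell(x)\ge0$ or $\ell(x)\le0$ that this solution satisfies. The resulting polyhedron is nonempty. It contains no line, because an affine function vanishing on $X$ is zero. It therefore has a vertex, at which $d+1$ constraints are tight. ∎

In particular, values in $[-b,b]$ prescribed at no more than $d+1$ points can be interpolated with norm at most $\kappa b$. We also use two published results.

**Fact 2** (Brunn–Minkowski, [Sch14]). If three parallel hyperplanes cut a bounded convex set, the volume of the middle section is at least the smaller of the volumes of the other two.

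**Fact 3** ([MRZ22, Theorem 3.6]). A sum of $P$ functions on $\mathbb R^d$, each a maximum of $Q$ affine functions, has at most $\sum_{i=0}^d\binom Pi(Q-1)^i$ linear regions.

## 3 MILP formulation

Write $P^+=P$, $P^-=Q$, $f_j^+=u_j$ and $f_k^-=v_k$. The formulation of [KL21, PLP25] imposes the following constraints, for $x\in X$, $c\in\{+,-\}$ and $j\le P^c$:
$$|f^+(x)-f^-(x)-z(x)|\le\varepsilon,\tag{1}$$
$$0\le f^c(x)-f_j^c(x)\le M^c(x)\,\bigl(1-\delta_j^c(x)\bigr),\tag{2}$$
$$\textstyle\sum_j\delta_j^c(x)\ge1,\qquad\delta_j^c(x)\in\{0,1\}.\tag{3}$$

We call a representation *admissible* if its slacks satisfy $f^c(x)-f_j^c(x)\le M^c(x)$ for all $x,c,j$. The solutions of (1)–(3) correspond exactly to the admissible $\varepsilon$-approximations. Let $\zeta=\max_X|z|+\varepsilon$.

**Definition 3.** A *rule* $M$ assigns the numbers $M^c(x)$ to each data set, tolerance $\varepsilon>0$ and type. It is *locally bounded* if, for fixed $N$, $d$, $\varepsilon$ and type, these numbers are bounded in a neighborhood of every data set. It has *degree $t$* if $M^c(x)\le C\zeta\kappa^t$, where $C$ depends only on $N$, $d$ and the type.

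**Definition 4.** The *price* $\Pi_M(d,P,Q)$ is the least $m$, possibly infinite, with the following property. For every data set in dimension $d$ and every $\varepsilon>0$, each $\varepsilon$-approximation of type $(P,Q)$ is equivalent to a representation of size at most $m$ that is admissible for its own type.

Equivalent functions have the same fitting errors, so an upper bound on the price applies to every error objective. Our lower bounds prove more than the definition requires. They give data sets that have an exact interpolation of type $(P,Q)$ and no small admissible $\varepsilon$-approximation at all.

Let $A^*_\varepsilon(S)$ be the set of affine functions that take values $z(x)\pm\varepsilon$ at $d+1$ data points. The rule of [PLP25] is
$$M_{\rm wb}^c(x)=\min(P^c-1,P^{\neg c})\,\rho(x),\qquad\rho(x)=\max_{g\in A^*_\varepsilon(S)}g(x)-\min_{g\in A^*_\varepsilon(S)}g(x),\tag{4}$$
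where $\neg c$ is the sign opposite to $c$. Since $\rho\le2\zeta\kappa$ on $X$, this rule has degree one and is locally bounded.

## 4 Bounding the pieces at quadratic cost

This section replaces an arbitrary representation by a bounded one. We divide the pieces into groups that are far apart, treat each group by induction, and bring the groups closer together. Two groups can tie at no more than $d$ data points, so a few extra pieces suffice to correct the values at the ties.

Throughout the section, $\Gamma=(4\kappa)^4$.

### 4.1 Separating the scales

**Lemma 2.** *Let $a_1,\dots,a_n$ be affine functions with $\Delta=\max\|a_i-a_j\|>0$. There is $\tau>0$ such that:*

1. *no number $|a_i(x)-a_j(x)|$ with $x\in X$ lies in $(\tau,\Gamma\tau]$;*
2. *the number $\pi$ of pairs $i<j$ with $\|a_i-a_j\|>\tau$ is positive, and $\Delta/\tau\le\Gamma^{(d+2)\pi+1}$.*

*Proof of Lemma 2.* Let $I_s=(\Delta\Gamma^{-s-1},\Delta\Gamma^{-s}]$ for $s\ge0$. By Fact 1, all but at most $d$ of the numbers produced by a given pair lie in $[\|a_i-a_j\|/\kappa,\|a_i-a_j\|]$. Since $\kappa<\Gamma$, the pair meets at most $d+2$ of the intervals $I_s$.

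Let $I_s$ be the first interval met by no pair, and set $\tau=\Delta\Gamma^{-s-1}$. Then $s\ge1$. The intervals $I_0,\dots,I_{s-1}$ are met only by pairs counted in $\pi$, so $s\le(d+2)\pi$. ∎

### 4.2 Rebuilding the representation

The induction needs a property stronger than interpolation.

**Definition 5.** Given $z:X\to[-1,1]$, we say that $f'$ *follows* $f$ if, at every $x\in X$,
$$f(x)\ge z(x)\Rightarrow f'(x)\ge z(x)\qquad\text{and}\qquad f(x)\le z(x)\Rightarrow f'(x)\le z(x).$$

**Proposition 1.** *Let $z:X\to[-1,1]$, let $f$ have type $(P,Q)$, and let $n=P+Q$. Then $f$ is followed by a representation $f'$ of size at most $PQ+1$ whose pieces have norm at most $\Gamma^{(d+4)\binom n2}$. If $d=2$, the statement also holds with $9n-8$ in place of $PQ+1$.*

*Proof of Proposition 1.* We use strong induction on $n$. Note that $n\le PQ+1$, and that subtracting one piece from all the pieces does not change $f$. This settles the case where all pieces are equal.

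Otherwise, apply Lemma 2 to the $n$ pieces and set
$$B=\Gamma^{(d+4)\left(\binom n2-\pi\right)}\ge1.$$
It suffices to obtain norms at most $B\Gamma^{(d+2)\pi+2}$. If $\tau\le B$, then $\Delta$ is below this bound, and subtracting one piece from all the pieces again suffices. We therefore assume $\tau>B$.

**Step 1: groups.** By Lemma 2 and because $\Gamma>2$, the relation $|a(x)-a'(x)|\le\tau$ is an equivalence relation on the pieces for each $x\in X$. So is the relation $\|a-a'\|\le\tau$, whose classes we call *groups*. There are at least two groups.

Let $T(x)$ be the set of groups whose members are within $\tau$ of the largest of all $n$ pieces at $x$. For $G\ne H$, let
$$X_{GH}=\{x\in X:G,H\in T(x)\}.$$
Members of distinct groups differ by more than $\Gamma\tau$ in norm, so Fact 1 gives $|X_{GH}|\le d$.

Let $G$ have $p_G$ positive and $q_G$ negative pieces. We call $G$ *positive* if $q_G=0$, *negative* if $p_G=0$, and *mixed* otherwise. Let $f_G$ be the maximum of its positive pieces minus the maximum of its negative pieces, with $\max\varnothing=-\infty$.

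For a mixed group, the induction provides a representation $f'_G$ that follows $f_G$, has size at most $p_Gq_G+1$, and has pieces of norm at most $B$. For a positive or negative group, let $f'_G$ consist of the single piece $0$ with the corresponding sign. Then $f'_G=f_G=\pm\infty$, and the size is again $p_Gq_G+1$.

Suppose that $f(x)\ge z(x)$. The largest positive piece at $x$ is then within $1<\tau$ of the largest piece. Its group $G$ therefore lies in $T(x)$, and $f_G(x)\ge f(x)$. Together with the symmetric argument, this gives
$$\begin{aligned}f(x)\ge z(x)&\ \Rightarrow\ f'_G(x)\ge z(x)\text{ for some }G\in T(x),\\ f(x)\le z(x)&\ \Rightarrow\ f'_G(x)\le z(x)\text{ for some }G\in T(x).\end{aligned}\tag{5}$$

**Step 2: the new pieces.** Choose a *pivot* group $G_0$, mixed if possible and positive otherwise. Choose a member $a_G$ of each group, and set
$$\ell_G=\frac B\tau(a_G-a_{G_0}),\qquad h=\max_G\ell_G,\qquad R=11\kappa^3B.$$
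At each $x\in X$, Lemma 2 gives
$$|\ell_G-\ell_H|\le B\ \text{ if }G,H\in T(x),\qquad\ell_G-\ell_H>\Gamma B\ \text{ if }G\in T(x),\ H\notin T(x).\tag{6}$$

The representation $f'$ will have two kinds of pieces.

- A *base piece* of $G$ is $\ell_G+c_G+a$, where $a$ is a piece of $f'_G$ and $c_G$ is an affine offset with $\|c_G\|\le9\kappa^3B$. It has the same sign as $a$.
- A *link* of $\{G,H\}$ is $\frac12(\ell_G+\ell_H)+c$, where the affine function $c$ gives the link a prescribed value in $[h(x)-2R,h(x)+2R]$ at each $x\in X_{GH}$. By Lemma 1 and (6), we can take $\|c\|\le\kappa(2R+B)\le3\kappa R$. The prescribed value is $h(x)-2R$ unless we *activate* the link at $x$ with another value.

All these pieces have norm at most $B\Delta/\tau+3\kappa R\le B\Gamma^{(d+2)\pi+2}$, as required. Since $\Gamma B/2\ge3\kappa R+2R$, (6) gives the following at each $x\in X$:

> (∗) The base pieces of the groups in $T(x)$ lie in $[h-R,h+R]$. All other base pieces, and all links not activated at $x$, are at most $h-2R$.

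**Case 1: the pivot is mixed.** We use all base pieces. For each pair of groups that does not include $G_0$, we add:

- one positive link, if exactly one of the two groups is negative;
- one negative link, if one group is positive and the other is mixed;
- one link of each sign, if both groups are mixed.

Such a pair receives at most $p_Gq_H+p_Hq_G$ links. A pair that includes $G_0$ receives none, although for it this quantity is at least $1$. With $k$ groups, the size is therefore at most
$$\sum_G(p_Gq_G+1)+\sum_{\{G,H\}}(p_Gq_H+p_Hq_G)-(k-1)=PQ+1.$$

*Points with $G_0\in T(x)$.* We look for numbers $y_G\in[-2B,2B]$ for $G\in T(x)$, with $y_{G_0}=0$, to serve as the values of $\ell_G+c_G$ at $x$. By (∗), $f'(x)$ will be the largest of the numbers $y_G+a(x)$ over the positive pieces $a$ of these $f'_G$, minus the largest over their negative pieces. This is a continuous function of the $y_G$.

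Start with $y_G=-2B$ for all $G\ne G_0$, which gives the value $f'_{G_0}(x)$. If this value satisfies Definition 5 at $x$, we keep it. Otherwise, by symmetry, assume that $f(x)\ge z(x)>f'_{G_0}(x)$. By (5), some $H\in T(x)\setminus\{G_0\}$ has $f'_H(x)\ge z(x)$.

Raising $y_H$ to $2B$ gives the value $f'_H(x)$ if $H$ is mixed, and a value at least $B\ge z(x)$ if $H$ is positive. Some intermediate $y_H$ therefore gives exactly $z(x)$. No link is activated at $x$.

*The offsets.* Let $c_{G_0}=0$. For $G\ne G_0$, we require
$$c_G=y_G-\ell_G\ \text{ on }X_{GG_0},\qquad c_G(x)\ge\mu_G\ \text{ whenever }G\in T(x)\text{ and }G_0\notin T(x).$$
Here $\mu_G$ equals $0$, $6\kappa B$ or $9\kappa^2B$ according as $G$ is mixed, positive or negative.

This system is feasible. Indeed, let $e$ agree with $\ell_G$ on $X_{GG_0}$ and have $\|e\|\le\kappa B$. The function $\ell_G-e$ vanishes at the equality constraints and, by (6), is positive at the inequality constraints. We can add a large multiple of it to any solution of the at most $d$ equalities.

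The prescribed values $y_G-\ell_G$ lie in $[-3B,3B]$. Lemma 1 therefore gives a solution whose norm is at most $3\kappa B$, $6\kappa^2B$ or $9\kappa^3B$, respectively.

*Points with $G_0\notin T(x)$.* If $T(x)$ consists of one mixed group $G$, then $f'(x)=f'_G(x)$, and (5) shows that $f'$ follows $f$ at $x$. If all groups in $T(x)$ are positive, then $f(x)>z(x)$ by (5), and $f'(x)\ge R$ by (∗). The case where all are negative is symmetric.

In the remaining situations we obtain $f'(x)=z(x)$. Let $\alpha^+$ and $\alpha^-$ be the largest values at $x$ of the positive and negative base pieces. Both lie in $[h-R,h+R]$.

1. Suppose that $T(x)$ contains a negative group $G$. It also contains a group $H$ that is not negative. We have $\alpha^-\ge h-B+9\kappa^2B$ and $\alpha^+\le h+B+6\kappa^2B$, so $\alpha^+\le\alpha^-+z(x)$. Activate the positive link of $\{G,H\}$ with value $\alpha^-+z(x)$.
2. Suppose that $T(x)$ contains no negative group, but contains a positive group $G$. It also contains a mixed group $H$. We have $\alpha^+\ge h-B+6\kappa B$ and $\alpha^-\le h+B+3\kappa B$, so $\alpha^-\le\alpha^+-z(x)$. Activate the negative link of $\{G,H\}$ with value $\alpha^+-z(x)$.
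3. Suppose that $T(x)$ consists of two or more mixed groups, and choose two of them. If $\alpha^+-\alpha^-\le z(x)$, activate their positive link with value $\alpha^-+z(x)$. Otherwise activate their negative link with value $\alpha^+-z(x)$.

**Case 2: no group is mixed.** Let there be $p\le P$ positive and $q\le Q$ negative groups. We use only the following pieces:

- the base piece $0$ of $G_0$;
- for each negative group $H$, a base piece $v_H=\ell_H+c_H$ equal to $-z$ on $X_{G_0H}$, where $\|c_H\|\le2\kappa B$ by Lemma 1;
- for each positive $G\ne G_0$ and each negative $H$, a positive link activated on all of $X_{GH}$ with values $v_H+z$.

The size is $1+q+(p-1)q\le PQ+1$.

If $T(x)$ contains groups of both signs, each pair of opposite signs in $T(x)$ supplies a positive piece with value $v_H(x)+z(x)$. By (∗), $f'(x)=z(x)$. If $T(x)$ contains only negative groups, then $f(x)<z(x)$ and $f'(x)\le-R$.

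If $T(x)$ contains only positive groups, then $f(x)>z(x)$. Choose $G$ with $\ell_G(x)=h(x)$, and $H$ with $v_H(x)$ largest. We have $v_H(x)\le\ell_H(x)+R$. By (6), the link of $\{G,H\}$, or the piece $0$ if $G=G_0$, is at least
$$\ell_H(x)+\Gamma B/2-3\kappa R\ge\ell_H(x)+2R.$$
Hence $f'(x)\ge R$. This proves the first statement.

**The planar statement.** We run the same induction with sizes at most $9(p_G+q_G)-8$ for the groups. We replace Cases 1 and 2 by the following construction.

The functions $\ell_G$ are $k\ge2$ distinct points of a three-dimensional space. Take the edges of their convex hull. In addition, join each point that is not a vertex to at most four vertices whose convex hull contains it. The graph of the hull is planar, so we obtain at most $4(k-1)$ edges.

If $|T(x)|\ge2$, then $T(x)$ contains an edge. To see this, fix a vertex of the hull that maximizes the value at $x$. Any other point has a neighbor whose value at $x$ is at least its own. By (6), if the point is in $T(x)$, so is that neighbor.

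We use all base pieces with $c_G=0$, and one link of each sign for each edge. If $|T(x)|=1$, then (5) and (∗) show that $f'$ follows $f$ at $x$. Otherwise, choose an edge in $T(x)$. Activate its negative link with value $h(x)+R+1$ and its positive link with value $h(x)+R+1+z(x)$, so that $f'(x)=z(x)$. The size is at most $(9n-8k)+8(k-1)=9n-8$. ∎

### 4.3 An explicit rule

**Theorem 1.** *Let $M_*$ be the rule that assigns to every type of size $m$ the value*
$$M_*^c(x)=2\zeta\,(4\kappa)^{2(d+4)m^2}.$$
*Then $\Pi_{M_*}(d,P,Q)\le PQ+1$ for all $d$, and $\Pi_{M_*}(2,P,Q)\le9(P+Q)-8$.*

*Proof of Theorem 1.* Let $f$ be an $\varepsilon$-approximation of type $(P,Q)$. Apply Proposition 1 to $f/\zeta$, taking its own values on $X$ as the targets, and multiply the result by $\zeta$. We obtain an equivalent representation whose pieces have norm at most $\zeta(4\kappa)^{2(d+4)n^2}$. By repeating a piece if necessary, we may assume that its size is at least $n$. Each slack is the difference of two pieces at a data point, so the representation is admissible. ∎

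Note that neither the price nor the exponent depends on $N$. The split of the $PQ+1$ pieces between the two signs may depend on the data. Since pieces can be repeated, the single MILP of type $(PQ,PQ)$ covers every split.

## 5 Bounding the price of every rule from below

This section shows that Theorem 1 is nearly optimal in every dimension $d\ge3$. The zero set of a function of type $(P,Q)$ can have $PQ$ facets, and each facet can hold $d$ points in general position. Arbitrarily small displacements of these points then encode arbitrary values.

**Theorem 2.** *If $d\ge3$, every locally bounded rule $M$ satisfies*
$$\Pi_M(d,P,Q)\ge\frac d{d+1}PQ+1.$$

*Proof of Theorem 2.* Consider the function of type $(P,Q)$
$$\varphi(x)=\max_{j\le P}(2jx_1-j^2)-\max_{k\le Q}(2kx_2-k^2+x_3).$$
The pair $(j,k)$ is active wherever $|x_1-j|<\frac12$ and $|x_2-k|<\frac12$. The zero set of $\varphi$ therefore contains a relatively open subset of each of $PQ$ distinct hyperplanes. Choose $d$ generic points in each subset, and call the resulting set $X$.

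We first check that $X$ is in general position. Any $d+1$ of its points range over hyperplanes $H_1,\dots,H_{d+1}$ that are not all equal, say $H_1\ne H_{d+1}$. We can successively pick affinely independent points in $H_1\setminus H_{d+1},H_2,\dots,H_d$. They span a hyperplane different from $H_{d+1}$, so a point of $H_{d+1}$ completes them to an independent set. The corresponding determinant is thus a nonzero polynomial on $H_1\times\dots\times H_{d+1}$, and a generic choice avoids its zeros.

Suppose that $(d+1)(m-1)<dPQ=|X|$. Fix a type of size at most $m$, and assign a pair of indices $(j(x),k(x))$ to each $x\in X$. As the pieces vary, the vectors
$$\bigl(u_{j(x)}(x)-v_{k(x)}(x)\bigr)_{x\in X}$$
form a linear subspace of $\mathbb R^X$. Its dimension is at most $(d+1)(m-1)$, because adding the same affine function to all pieces has no effect.

There are finitely many such subspaces, and all are proper. Given $\varepsilon>0$, we can therefore choose $z$ at distance greater than $\varepsilon$ from each of them in the maximum norm. The data set $(X,z)$ has no $\varepsilon$-approximation of size at most $m$.

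For small $\eta>0$, let $S_\eta$ be the data set obtained by moving each $x$ to $x-\eta z(x)e_3$ and keeping its value. It is in general position. Since $\varphi(x-\eta z(x)e_3)=\eta z(x)$, the function $\varphi/\eta$ interpolates $S_\eta$ exactly.

Assume that $S_\eta$ has an admissible $\varepsilon$-approximation of size at most $m$ along a sequence $\eta\to0$. We may assume that the type is constant and that $v_1=0$. The big-M values are bounded along the sequence. By (2), $f^-$ and all $v_k$ are bounded on the data points. By (1) and (2), so are $f^+$ and all $u_j$.

The condition numbers are also bounded, so the pieces converge along a subsequence. The limit is an $\varepsilon$-approximation of $(X,z)$ of size at most $m$, which is a contradiction. ∎

**Corollary 1.** *For $d\ge3$, the least price of a locally bounded rule lies between $\lceil\frac d{d+1}PQ\rceil+1$ and $PQ+1$. If moreover $d\ge PQ$, it equals $PQ+1$.*

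*Proof of Corollary 1.* Combine Theorems 1 and 2. When $d\ge PQ$ we have $PQ/(d+1)<1$, so the two bounds coincide. ∎

**Remark 1.** Take $d=3$ and $(P,Q)=(2,4)$, one of the settings tested in [PLP25]. The proof gives 24 points that have an exact interpolation of this type, while (1)–(4) is infeasible. The statement in [PLP25] that the tightening does not affect feasibility therefore fails for fixed $P^+$ and $P^-$. This does not conflict with the experiments reported there, which concern other data sets.

## 6 The price of small big-M values

The values of $M_*$ are much larger than those in (4). This section shows that small values have a much higher price. We build a tree of thin boxes on which any fit with few pieces becomes flatter at each level, until it can no longer follow the data.

### 6.1 Convex sets and convex functions

**Lemma 3.** *Let $A\subseteq[0,1]^k$ be convex, with $k\ge1$.*

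*(a) For $\theta>0$, the set $A^\theta=\{x:x\pm\theta e_j\in A\text{ for all }j\}$ is a convex subset of $A$, and $\operatorname{vol}A^\theta\ge\operatorname{vol}A-2k\theta$.*

*(b) For every integer $q\ge1$,*
$$\operatorname{vol}A\le(q+1)^{-k}+\frac1{q+1}\sum_{j=1}^k\sum_{i=1}^q\operatorname{vol}_{k-1}\Bigl(A\cap\bigl\{x_j=\tfrac i{q+1}\bigr\}\Bigr).$$

*Proof of Lemma 3.* (a) The set $A^\theta$ is an intersection of translates of $A$, and it lies in $A$ by convexity. Each line parallel to $e_j$ meets $A$ in an interval, so each of the $2k$ conditions removes a volume of at most $\theta$.

(b) Fix $j$, cut the cube into $q+1$ equal slabs along $e_j$, and select the slab that contains the most volume of $A$. If another slab contains volume $v$, then both slabs have an interior section of volume at least $(q+1)v$. By Fact 2, the same bound holds on the boundary of the second slab that faces the selected one.

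Distinct slabs give distinct boundaries. The volume of $A$ outside the selected slab is therefore at most $\frac1{q+1}$ times the sum over $i$. The $k$ selected slabs intersect in a cube of volume $(q+1)^{-k}$. ∎

**Lemma 4.** *Let $\gamma$ be convex on $[-2w,2w]$, and let $D=\gamma(2w)+\gamma(-2w)-2\gamma(0)$. If an affine function $u\le\gamma$ touches $\gamma$ in $[-w,w]$, then $\gamma-u\le3D$ on $[-w,w]$.*

*Proof of Lemma 4.* After subtracting an affine function, we have $\gamma(\pm2w)=0$. Then $\gamma\le0$, and $\gamma(\sigma)\ge2\gamma(0)-\gamma(-\sigma)\ge-D$. At the touching point $\sigma_0$ we have $u(\sigma_0)\ge-D$ and $u(\sigma_0\pm w)\le0$. The slope of $u$ is thus at most $D/w$ in absolute value, and $u\ge-3D$ on $[-w,w]$. ∎

### 6.2 Sampling in general position

A *sheet* is an axis-parallel box in $\mathbb R^d$, each of whose sides is a point or has length at least $1$. Fractions of a sheet are measured in its own dimension. The *thickening* of a sheet $\Psi$ is $\Psi+(0,1)^d$.

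**Lemma 5.** *Given $d$, $J$, $m$ and $\beta>0$, there are $N$ and $C$ with the following property. For any sheets $\Psi_1,\dots,\Psi_J$ with disjoint thickenings and any values $b_1,\dots,b_J$, there is a data set with $N$ points such that:*

1. *$X$ lies in the thickenings and meets each of them, and $z=b_i$ in the $i$-th thickening;*
2. *$\kappa\le C\operatorname{diam}X$;*
3. *every $\frac14$-approximation $f$ of size at most $m$ has a translate $f(\cdot+\xi)$ which, on every $\Psi_i$, is within $\frac14$ of $b_i$ outside a fraction smaller than $\beta$.*

*Proof of Lemma 5.* Choose an integer $K>\max(1,\,2^{d+2}Jm^2d^2/\beta)$. Divide each thickening into a grid of $K^d$ equal boxes, and pick one independent uniform point in each box. Thus $N=JK^d$.

The boxes have sides at least $1/K$. A given point therefore lies within distance $c$ of the affine hull of $d$ given other points with probability at most $2c\sqrt dK$. For some $c>0$ depending only on $N$, $d$ and $K$, a union bound gives a choice for which this never happens.

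This choice is in general position. Every barycentric coordinate function has a gradient of length at most $1/c$ and vanishes at a data point. Hence $\kappa\le(d+1)\operatorname{diam}X/c$.

Now rescale the $i$-th thickening to the unit cube. Within it, the set where $|f-b_i|>\frac14$ is a union of at most $2m^2$ convex sets $A$, none of which contains a data point. Each $A^{d/K}$ is empty, because the convex hull of the points $x\pm(d/K)e_j$ contains the grid box of $x$. By Lemma 3(a), $\operatorname{vol}A\le2d^2/K$.

Let $x$ be uniform on $\Psi_i$ and let $\xi$ be uniform on $(0,1)^d$. The density of $x+\xi$ is at most $2^d$ times the uniform density on the thickening. The expected sum of the $J$ exceptional fractions is therefore at most $2^{d+2}Jm^2d^2/K<\beta$, so a suitable $\xi$ exists. ∎

### 6.3 Rules of fixed degree

**Theorem 3.** *Let $1\le t<d$, $q\ge1$ and $n\ge6(dq)^t$ be integers. Every rule $M$ of degree $t$ satisfies*
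$$\Pi_M(d,n,n)>\frac{q\,(q+1)^{d-t}}{4\,(2d)^{t-1}}.$$

*Proof of Theorem 3.* Let $m$ be the integer part of the right-hand side. We may assume that $m\ge2$. Set
$$\varepsilon=\tfrac14,\qquad w=2q+d+1,\qquad\lambda_s=(2d)^{-s},\qquad\beta=\frac{\lambda_t}{16md}.$$
Let $E$ be a large parameter and $L=(q+1)E$. The constants in $O(\cdot)$ do not depend on $E$.

**Step 1: the data.** A *node of level $s$* is a pair $(\Phi,r)$. Here $\Phi$ is a box in which $s+1$ coordinates, including $x_r$, are fixed, while the other coordinates range over $(0,L)$. The root is $(\{0\}\times(0,L)^{d-1},\,1)$. A node of level $s<t$ has one child
$$\bigl((\Phi\cap\{x_j=iE\})+je_r,\ j\bigr)$$
for each free coordinate $j$ and each $i\in\{1,\dots,q\}$.

The sheets of a node are the boxes $\Phi-\sigma e_r$, where $\sigma=1,\dots,2q$ if $s<t$, and $\sigma=1,2,3$ if $s=t$. A sheet has value $1$ if $\sigma$ is odd and $0$ if $\sigma$ is even. We add $d+1$ one-point sheets with value $0$, called *anchors*, at $-2Ee_1$ and at $-2Ee_1+Ee_j$ for $j=1,\dots,d$.

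For large $E$, the thickenings can be separated recursively by hyperplanes:

- The anchors are separated from the tree by the coordinate $x_1$.
- At a node, the coordinate $x_r$ separates its own sheets and the subtrees with different $j$.
- For a fixed $j$, the coordinate $x_j$ separates the subtrees with different $i$.

Let $S$ be the data set given by Lemma 5. Then $N$ is independent of $E$, and $\kappa=O(E)$.

Suppose that an affine function $\ell$ is negative on one finite data set and positive on another, and that $f_1$ and $f_2$ interpolate them. For large $\Lambda$, their union is interpolated by
$$\max(f_1^+,f_2^++\Lambda\ell)-\max(f_1^-,f_2^-+\Lambda\ell),$$
whose type is the sum of the two types.

Each sheet, and the set of all anchors, is interpolated by a constant. There are at most $2(dq)^{t-1}$ nodes of level less than $t$, and at most $(dq)^t$ nodes of level $t$. Since $4q(dq)^{t-1}+3(dq)^t+1\le n$, the data set $S$ has an exact interpolation of type $(n,n)$.

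**Step 2: the root.** Assume that $f$ is an admissible $\frac14$-approximation of size at most $m$. The difference $\ell$ of two positive pieces has $\|\ell\|=O(E^t)$. Evaluating it at data points near the anchors gives $(E-d)\|\nabla\ell\|_\infty\le2\|\ell\|$. The gradients of the positive pieces therefore differ by $O(E^{t-1})$.

We now replace $f$ by the translate given by Lemma 5, and define
$$D_r(x)=f^+(x+2we_r)+f^+(x-2we_r)-2f^+(x).$$

*Claim.* For each $s\le t$ there are a node $(\Phi,r)$ of level $s$ and a number $\omega_s=O(E^{t-1-s})$ such that $D_r\le\omega_s$ on a fraction at least $\lambda_s$ of $\Phi$.

The bound on the gradients proves the claim for $s=0$.

**Step 3: descending one level.** Assume the claim for some $s<t$, with node $(\Phi,r)$. Let $C_u$ be the set of points at which $u$ is the first positive piece attaining the maximum. These sets are convex and partition $\mathbb R^d$. The function $f=u-f^-$ is concave on $C_u$, so $C_u\cap\{f\ge\frac34\}$ is convex. We call $u$ *large* on a sheet if this set covers a fraction at least $\beta$ of the sheet.

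No piece is large on a sheet with value $0$. By Fact 2, applied inside the prism $\Phi+[-w,w]e_r$, a piece is therefore large on at most one of the $q$ sheets of the node that have value $1$.

One of these sheets, $\Phi-\sigma e_r$, thus has at most $m/q$ large pieces. Their sets $C_u$ cover it up to a fraction $(m+1)\beta$. For each of these pieces, let
$$A_u=\bigl\{x\in\Phi:\ x-\sigma e_r\in C_u\ \text{ and }\ (f^+-u)(x+je_r)\le3\omega_s\text{ for }j=1,\dots,d\bigr\}.$$
The sets $A_u$ are convex and disjoint. By Lemma 4 and the claim, they cover a fraction at least $\lambda_s-(m+1)\beta$ of $\Phi$.

Identify $\Phi$ with the unit cube of dimension $k=d-s-1\ge d-t$. By Lemma 3(a), the sets $A_u^\beta$ cover a fraction at least
$$\lambda_s-(m+1)\beta-2md\beta\ge\tfrac34\lambda_s.$$
The choice of $m$ gives $(m/q)(q+1)^{-k}\le\lambda_s/4$. Summing Lemma 3(b) over the sets $A_u^\beta$ then shows that the fractions they cover in the $kq$ sections add up to at least $(q+1)\lambda_s/2$. Hence they cover a fraction at least $\lambda_s/(2d)=\lambda_{s+1}$ of some section $\Phi\cap\{x_j=iE\}$.

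Let $x\in A_u^\beta$ lie in this section. The point $y=x+je_r$ belongs to the corresponding child. The function $f^+-u$ is nonnegative at $y$ and at most $3\omega_s$ at $y\pm\beta Le_j$. The convex function
$$a\mapsto f^+(y+ae_j)+f^+(y-ae_j)-2f^+(y)$$
thus vanishes at $0$ and is at most $6\omega_s$ at $a=\beta L$. For large $E$ we have $2w\le\beta L$, and so
$$D_j(y)\le\frac{12w\,\omega_s}{\beta L}=O(E^{t-2-s}).$$
This proves the claim for $s+1$.

**Step 4: the contradiction.** Consider the node of level $t$ given by the claim. Since $\lambda_t>3\beta$, there is $x\in\Phi$ such that $D_r(x)=O(1/E)$ and $f$ is within $\frac14$ of $1,0,1$ at $x-e_r$, $x-2e_r$, $x-3e_r$.

The second difference of $f$ at these three points is at least $1$. Since $f^-$ is convex, so is that of $f^+=f+f^-$. Lemma 4, applied to a piece active at the middle point, bounds the same second difference by $6D_r(x)=O(1/E)$. This is impossible for large $E$. ∎

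### 6.4 The well-behaved rule

Finally, we show that the values (4) do become valid once enough pieces are allowed.

**Proposition 2.** *Let $Q\ge2$ and $Z=\sum_{i=0}^d\binom Pi(Q-1)^i$. Then $\Pi_{M_{\rm wb}}(d,P,Q)\le(P+1)Z$.*

*Proof of Proposition 2.* Write the $\varepsilon$-approximation as $f=\max_j\min_k(u_j-v_k)$. At each $x\in X$, impose $\ell(x)\le f(x)$, $\ell(x)=f(x)$ or $\ell(x)\ge f(x)$, according as $u_j-v_k$ is below, equal to or above $f$ at $x$. By Lemma 1, these constraints have a solution $\ell_{jk}$ that agrees with $f$ at $d+1$ data points.

The function $g=\max_j\min_k\ell_{jk}$ is then equivalent to $f$. Each $\ell_{jk}$ is within $\varepsilon$ of $z$ at $d+1$ points, so it is a convex combination of members of $A^*_\varepsilon(S)$. Any two of the $\ell_{jk}$ therefore differ by at most $\rho(x)$ at $x$.

With $F_j=\max_k(-\ell_{jk})$, the standard conversion to DC form gives
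$$g=\max_j\sum_{j'\ne j}F_{j'}-\sum_jF_j.$$
By Fact 3, and after repeating pieces, this is a representation of type $(PZ,Z)$. Each positive piece is a sum of $P-1$ functions $-\ell_{jk}$, and each negative piece is a sum of $P$ of them. All slacks are thus at most $P\rho(x)$. Since $Z\ge P+1$, the representation is admissible for (4). ∎

**Corollary 2.** *For each $d\ge2$ there is $c_d>0$ such that, for all $n\ge6d$,*
$$c_d\,n^d\le\Pi_{M_{\rm wb}}(d,n,n)\le(n+1)\,n^{2d}.$$
*Moreover, $\Pi_{M_{\rm wb}}(d,6d,6d)>2^{d-3}$. For fixed $d$, every rule of integer degree $t$ with $1\le t<d$ has price $\Omega(n^{(d+1)/t-1})$.*

*Proof of Corollary 2.* The lower bounds follow from Theorem 3 with $q=\lfloor(n/6)^{1/t}/d\rfloor$. The upper bound follows from Proposition 2 and $Z\le(1+n(n-1))^d\le n^{2d}$. ∎

Note that the lower bounds remain true if (4) is multiplied by any function of $N$, $d$ and the type, or if further tightening constraints are added. Table 1 summarizes the results.

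**Table 1.** Price of reproducing every fit of type $(n,n)$, for fixed $d$.

| Rule | Dimension | Price |
|---|---|---|
| Any locally bounded rule | $d\ge3$ | at least $\frac d{d+1}n^2+1$ |
| $M_*$ | any | at most $n^2+1$ |
| $M_*$ | $d=2$ | at most $18n-8$ |
| Any rule of degree $t$ | $d>t$ | $\Omega(n^{(d+1)/t-1})$ |
| $M_{\rm wb}$ | $d\ge2$ | between $\Omega(n^d)$ and $O(n^{2d+1})$ |

## 7 Conclusions

We measured the cost of a big-M rule by the number of pieces needed to recover the fits it excludes. The best locally bounded rule has a linear price in the plane and a quadratic price from dimension three on. That price is exactly $PQ+1$ when $d\ge\max(3,PQ)$. The rule derived from well-behaved interpolations has price $n^{\Theta(d)}$, which is at least quadratic already in the plane and is exponential when $n$ is proportional to $d$.

Two gaps remain. For $3\le d<PQ$, the optimal price is determined only up to the factor $d/(d+1)$. For the rule (4), the exponent is only located between $d$ and $2d+1$.

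All results concern the worst case, and no computational experiments were run. The values $M_*$ are far too large for floating-point solvers, so (4) may well remain the better choice in practice, as long as the result is not read as a certificate of optimality. Corollary 2 shows that a rule of fixed degree with quadratic price must have degree at least $(d+1)/3$. Whether such a rule exists is open.
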